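\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Err}{\mathfrak{E}}

\title{\textbf{Budget-Preserving Splines in Several Variables:}\\
An Exact Degree Threshold and Fractional Saturation}
\author{Claude}
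\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of a Kolmogorov--Arnold network (KAN) can be discretised by a linear spline operator, to second order, with no increase of its Lipschitz constant. We determine how much of this survives for functions that are not additive, such as a block of two layers.

First, we find the exact degree required of linear operators that reproduce affine functions and never increase the Lipschitz constant. For the maximum norm on $\R^d$, $d\ge3$, such operators into piecewise polynomials of total degree $k$ can converge, on some sequence of meshes, if and only if
\[
k\ \ge\ 2^{d-1}-d .
\]
Below this degree the error exceeds a constant on every mesh; at this degree box splines give order two. If the unit ball is not a polytope, no degree suffices.

Second, on tensor grids and without affine reproduction, we find the optimal orders. For splines of coordinate degree $k$ in $d\ge2$ variables they are $2k/(k+2)$ for the maximum norm and $2k/(k+1)$ for every $\ell^p$ norm, $1<p<\infty$.

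Finally, below the threshold an accurate affine-reproducing operator of mesh size $h$ must overshoot the budget by order $h^k$, and this is sharp. A tower of $L$ blocks therefore needs $h\lesssim L^{-1/k}$ to remain stable.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Cubic splines fail in four variables}

Give $\R^4$ the maximum norm. Let $Q$ be a linear operator on $C^1([-1,1]^4)$ that reproduces affine functions and satisfies $\Lip(Qf)\le\Lip(f)$. Let $u\in\{\pm1\}^4$ be a diagonal of the cube, and suppose that $\partial_uf=0$. For small $|t|$ the gradient of $u\cdot x/4+tf$ has the sign pattern of $u$, so its $\ell^1$ norm is exactly $1$. Hence $1+t\,\partial_uQf\le1$ for both signs of $t$, and $\partial_uQf=0$. Thus $Q$ preserves constancy along each of the eight diagonal directions.

Now take $f=\lambda^4$ with $\lambda=(x_1+x_2+x_3+x_4)/4$. Three diagonals span the kernel of $\lambda$, so $Qf=g(\lambda)$ for a univariate $g$. Five diagonals remain, and every quartic is a sum of five polynomials, each constant along one of them (Lemma~\ref{lem:split}). Differentiating $Qf$ once along each of the five gives $g^{(5)}=0$, so $g$ is a single polynomial. If $Qf$ is a cubic spline, on any mesh, then $g$ is a cubic, and by Chebyshev's theorem
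\[
\osc(Qf-f)\ \ge\ \tfrac14 .
\]

In one variable, piecewise linear interpolation satisfies the same hypotheses and has error $O(h^2)$. The contrast suggests two questions.

\medskip
\noindent\textbf{Q1 (degree).} Which degree is needed for convergence, if the mesh may be chosen freely?

\noindent\textbf{Q2 (order).} Which order is possible on an ordinary grid, if affine reproduction is given up?

\subsection{Results}

We call $Q$ \emph{Lip-diminishing} if it never increases the Lipschitz constant. Its error $\Err(Q)$ is measured as in \cite{Tankman}: modulo constants, on functions with bounded first and third derivatives. We let $Q$ read $f$ on a larger cube than the one on which it approximates. This makes the lower bounds stronger. The degree threshold is the same without this margin, but the constructions attaining the sharp orders use it.

\textbf{A. The degree threshold} (Theorem~\ref{thm:degree}, Corollary~\ref{cor:threshold}).
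If the unit ball of the norm is a polytope with $2n$ vertices, Lip-diminishing affine-reproducing operators of degree $k<n-d$ have error bounded below, independently of the mesh. The bound $n-d$ is attained for every rational polytope that is not a bipyramid. For the cube it equals $2^{d-1}-d$, which is $1,4,11,26$ for $d=3,4,5,6$ and $502$ for $d=10$. For a ball that is not a polytope the obstruction applies to every $k$.

\textbf{B. Fractional saturation} (Theorems~\ref{thm:lower} and \ref{thm:upper}).
For Lip-diminishing operators into tensor splines of degree $k$ and spacing $h$,
\[
\inf_Q\Err(Q)\ \asymp\
\begin{cases}
h^{2k/(k+1)}&\text{for }\ell^p,\ 1<p<\infty,\\
h^{2k/(k+2)}&\text{for }\ell^\infty .
\end{cases}
\]
The second rate holds for every polyhedral norm except the weighted $\ell^1$ norms. These are the only norms for which order two is possible on tensor grids.

\textbf{C. The cost in depth} (Corollaries~\ref{cor:depth} and \ref{cor:local}).
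Below the threshold, every accurate affine-reproducing operator turns some tower of $L$ nonexpansive blocks into one with Lipschitz constant at least $(1+ch^k)^L$. If its stencil has radius $O(h)$, it inflates some Lipschitz constant by a factor $1+c$ that does not improve with $h$.

\subsection{New results and classical ingredients}

Lip-diminishing operators of finite rank are studied in the theory of Lipschitz-free spaces. Lancien and Perneck\'a \cite{LP} use multilinear interpolation, which is Lip-diminishing for $\ell^1$. Godefroy and Kalton \cite{GK} obtain convergent families for every norm on $\R^d$. Perneck\'a and Smith \cite{PS} do so on compact convex sets, by mollifying and then interpolating. These are existence results, and they do not require affine reproduction. Lemma~\ref{lem:moll} is the construction of \cite{PS} with the rates recorded.

For particular multivariate operators, preservation of Lipschitz constants belongs to the subject of global smoothness preservation \cite{AG,CV}. An interpolant that diminishes total variation on Cartesian meshes is constructed in \cite{BNS}. De Boor and DeVore \cite{dBD} showed that smoothness constraints can destroy the approximation power of multivariate splines; our splines need only be continuous.

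The tools below are classical. They are box splines and truncated powers \cite{BHR}, the Dahmen--Micchelli space \cite{DM}, and the arguments behind Marchaud's inequality and Korovkin's theorem \cite{DL}. What we claim as new is the lower bounds for the whole operator class, the resulting optimality of the box spline degree, and the matching construction for $\ell^p$. We know of no earlier lower bound that separates this class from its univariate counterpart.

\subsection{Relation to the work of Tankman}

Tankman \cite[\S6]{Tankman} studies linear, Lip-diminishing, affine-reproducing spline operators on an interval. He shows that they act on derivatives by positive averaging, that their order is at most two, and that order two is attained. Applied edge by edge, they preserve the $\ell^\infty$ Lipschitz constant of a KAN layer. For several layers they preserve only a bound given by envelope matrices, and he shows that this bound can exceed the true Lipschitz constant by any factor.

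It is natural to try to close that gap by discretising a block of layers as one function, under its true Lipschitz constant. We determine how far this can go for linear operators. Our test functions are polynomials and ridge functions. All of them are KANs of depth two, since a polynomial is a sum of univariate polynomials in linear forms. So the obstructions already apply to blocks of two layers.

\section{Setting and conventions}

\subsection{Notation}

\begin{itemize}[nosep]
\item $d\ge2$ and $k\ge1$. Lipschitz constants refer to a norm $\|\cdot\|$ on $\R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$.
\item $\theta:=1$ if $B$ is a polytope, and $\theta:=\frac12$ otherwise.
\item $K=[-1,1]^d$, and $\Pcal_j$ is the space of polynomials of total degree at most $j$.
\item $\partial_u=u\cdot\nabla$, and $D_Y=\prod_{u\in Y}\partial_u$ for a finite set $Y\subset\R^d$.
\item For $2/h\in\mathbb N$, $\Scal_{k,h}$ is the space of continuous functions on $K$ that have degree at most $k$ in each variable on each cell of the uniform grid of spacing $h$.
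\item Constants $c,C>0$ depend only on the norm and on $k$, unless a subscript says otherwise.
\end{itemize}

\begin{definition}[Schemes]
A \emph{scheme} is a linear map $Q:C^1(2K)\to\Lip(K)$. Its \emph{overshoot} $\omega(Q)$ is the least $\omega\in[0,\infty]$ such that
\begin{equation}\label{eq:over}
\Lip(Qf;K)\le(1+\omega)\Lip(f;2K)
\end{equation}
for all $f$. Requiring \eqref{eq:over} only on $\Pcal_{k+1}$ defines $\omega_{k+1}(Q)\le\omega(Q)$. The scheme is \emph{Lip-diminishing} if $\omega(Q)=0$. Its \emph{error} is
\[
\Err(Q):=\sup\bigl\{\osc_K(Qf-f):\ f\in C^3(2K),\ \Lip(f)\le1,\ \|\nabla^3f\|_\infty\le1\bigr\}.
\]
It has \emph{stencil radius} $r$ if $Qf(x)$ depends only on the values of $f$ on $x+rK$.
\end{definition}

An operator on $C^1(K)$ becomes a scheme by restricting its input. On the class defining $\Err$, Landau's inequality gives $\|\nabla^2f\|_\infty\le C$. By homogeneity, $\osc_K(QP-P)\le C_P\,\Err(Q)$ for each polynomial $P$.

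\begin{definition}[Degree]
A scheme has \emph{degree $k$} if $K$ is covered by finitely many closed sets, on each of which every $Qf$ agrees with an element of $\Pcal_k$. It has a \emph{$k$-cell of radius $h\in(0,\frac12]$} if there is $x_0\in\frac12K$ such that every $Qf$ agrees with an element of $\Pcal_k$ on $x_0+hK$.
\end{definition}

A scheme of degree $k$ has a $k$-cell of some radius, because finitely many nowhere dense sets cannot cover $\frac12K$.

\subsection{A reference scheme}

Let $\Pi_h$ be continuous Lagrange interpolation of degree $k$, either into $\Scal_{k,h}$ or, with total degree $k$, on the standard triangulation of the grid. In both cases $\Pi_h$ is bounded in the sup-norm uniformly in $h$, and by \cite[\S3.1]{Ciarlet}
\begin{equation}\label{eq:interp}
\|\Pi_hg-g\|_\infty\le Ch^2\|\nabla^2g\|_\infty,\qquad
\|\nabla(\Pi_hg-g)\|_\infty\le Ch^k\|\nabla^{k+1}g\|_\infty .
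\end{equation}

\begin{lemma}[Mollify, then interpolate]\label{lem:moll}
Fix a smooth even probability density $\rho$ supported in $K$, and put $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. For $h\le\delta\le1$, the scheme $Q_{h,\delta}f:=\Pi_h(\rho_\delta*f)$ reproduces affine functions, has stencil radius $2\delta$, and satisfies
\[
\omega(Q_{h,\delta})\le C(h/\delta)^k,\qquad \Err(Q_{h,\delta})\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
On $K$, the function $g=\rho_\delta*f$ satisfies $\Lip(g)\le\Lip(f)$ and $\|\nabla^{k+1}g\|_\infty\le C\delta^{-k}\Lip(f)$. Since $\rho$ is even, also $\|g-f\|_\infty\le C\delta^2\|\nabla^2f\|_\infty$. Apply \eqref{eq:interp}.
\end{proof}

\section{Rigid directions}

We begin by identifying the directions that play the role of the diagonals for a general norm. A vector $a$ is identified with the linear function $x\mapsto a\cdot x$.

\begin{definition}[Rigid vectors]
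If $B$ is a polytope, $\Ucal$ is its set of vertices. Otherwise $\Ucal$ is the set of $u$ with $\|u\|=1$ for which there are $a\in\R^d$ and $C_u$ with $\|a\|_*=a\cdot u=1$ and
\begin{equation}\label{eq:round}
\|a+b\|_*\le1+C_u\|b\|_*^2\qquad\text{whenever }b\cdot u=0 .
\end{equation}
\end{definition}

For a vertex $u$ of a polytope we choose $a$ with $a\cdot u=1>a\cdot u'$ for all other vertices $u'$. Then for some $t_u>0$,
\begin{equation}\label{eq:flat}
\|a+b\|_*=1\qquad\text{whenever }b\cdot u=0\text{ and }\|b\|_*\le t_u .
\end{equation}

\begin{lemma}\label{lem:many}
$B$ is the closed convex hull of $\Ucal$. In particular, $\Ucal$ spans $\R^d$, and it is infinite if $B$ is not a polytope.
\end{lemma}

\begin{proof}
Only the non-polyhedral case needs proof. By Alexandrov's theorem \cite[\S6.4]{EG}, the convex function $\|\cdot\|_*$ has a second-order Taylor expansion at almost every $a$. By homogeneity we may normalise such a point to $\|a\|_*=1$. The gradient $u$ at $a$ satisfies $\|u\|=a\cdot u=1$. The expansion gives \eqref{eq:round} for small $b$, and the triangle inequality gives it for the remaining $b$, so $u\in\Ucal$. Thus the support functions of $\Ucal$ and $B$ agree almost everywhere, and hence everywhere.
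\end{proof}

\begin{proposition}[Invariance along rigid directions]\label{prop:rigid}
Let $Q$ be a scheme with $\omega=\omega(Q)\le1$, let $u\in\Ucal$, and let $a$ be as above. Put $\Delta_u:=1+\omega-\partial_uQa$. Then, almost everywhere on $K$, we have $\Delta_u\ge0$ and
\[
|\partial_uQf|\le C_u\,\Delta_u^{\theta}\,\Lip(f)\qquad\text{for each }f\text{ with }\partial_uf=0 .
\]
For $f\in\Pcal_{k+1}$ the same holds with $\omega_{k+1}(Q)$ in place of $\omega(Q)$. If $Q$ reproduces affine functions, then $\Delta_u=\omega$.
\end{proposition}

\begin{proof}
By homogeneity assume $\Lip(f)\le1$. Applying \eqref{eq:over} to $a+tf$ gives
\[
t\,\partial_uQf\ \le\ \Delta_u+(1+\omega)\bigl(\Lip(a+tf)-1\bigr)
\]
for all real $t$, at each point where $Qa$ and $Qf$ are differentiable. The case $t=0$ shows $\Delta_u\ge0$. Note that $\nabla f\cdot u=0$ everywhere. For a polytope, take $t=\pm t_u$ and use \eqref{eq:flat}. Otherwise \eqref{eq:round} gives $t\,\partial_uQf\le\Delta_u+2C_ut^2$ for all $t$, so $|\partial_uQf|^2\le8C_u\Delta_u$.
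\end{proof}

\section{The exact degree threshold}

\subsection{Two algebraic lemmas}

Both lemmas are standard in box spline theory \cite{BHR,DM}; we include the short proofs. Write $\pi_Y(\xi)=\prod_{u\in Y}u\cdot\xi$, so that $D_Y=\pi_Y(\partial)$. A \emph{form} is a homogeneous polynomial.

\begin{lemma}[Splitting]\label{lem:split}
Let $Y$ be a finite nonempty set of nonzero, pairwise non-parallel vectors, and let $P$ be a form of degree $j$ with $D_YP=0$. Then $P=\sum_{u\in Y}P_u$, where each $P_u$ is a form of degree $j$ with $\partial_uP_u=0$.
\end{lemma}

\begin{proof}
The pairing $(q,P)\mapsto q(\partial)P$ is nondegenerate on forms of degree $j$. Under it, $\ker\partial_u$ is the annihilator of the multiples of $u\cdot\xi$, and $\ker D_Y$ is the annihilator of the multiples of $\pi_Y$. By unique factorisation, a form is a multiple of $\pi_Y$ exactly when it is a multiple of every $u\cdot\xi$. Finally, the annihilator of an intersection is the sum of the annihilators.
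\end{proof}

\begin{lemma}[The Dahmen--Micchelli equations]\label{lem:DM}
Let $U$ be a finite spanning set of nonzero vectors, and let $\Ycal$ be the family of $Y\subseteq U$ such that $U\setminus Y$ does not span $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item There are $m\ge|U|$ and forms $q_{i,Y}$ of degree $m-|Y|$ such that $\partial_i^m=\sum_{Y\in\Ycal}q_{i,Y}(\partial)D_Y$ for $i=1,\dots,d$.
\item There is a nonzero form $P$ of degree $|U|-d$ with $D_YP=0$ for all $Y\in\Ycal$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $0\ne\xi\in\mathbb C^d$, then $Y=\{u\in U:u\cdot\xi\ne0\}$ belongs to $\Ycal$, and $\pi_Y(\xi)\ne0$. So the origin is the only common zero of the $\pi_Y$. By the Nullstellensatz their ideal contains $\xi_i^m$ for all large $m$. Take real and homogeneous parts.

(b) Changing signs, we may assume that $U$ lies in an open half-space. For $W\subseteq U$ let $T_W$ be the image of Lebesgue measure on $[0,\infty)^W$ under $t\mapsto\sum_{u\in W}t_uu$. Then $T_U$ is a nonzero locally integrable function, homogeneous of degree $|U|-d$. Integration by parts gives $D_YT_U=T_{U\setminus Y}$, which for $Y\in\Ycal$ is supported in a hyperplane through $0$. Remove these finitely many hyperplanes. On each remaining open cone $D_YT_U=0$ for all $Y\in\Ycal$, so by (a) $T_U$ is a polynomial there. It is nonzero on at least one cone; let $P$ be that polynomial.
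\end{proof}

\subsection{The lower bound}

\begin{theorem}[Degree barrier]\label{thm:degree}
Suppose that $B$ is not a polytope, or that it is a polytope with $2n$ vertices and $k<n-d$. There is $c_0>0$, depending only on the norm and on $k$, such that every affine-reproducing scheme with a $k$-cell of radius $h$ satisfies
\[
\Err(Q)+\frac{\omega_{k+1}(Q)^{\theta}}{h^k}\ \ge\ c_0 .
\]
\end{theorem}

\begin{proof}
Write $\omega=\omega_{k+1}(Q)$; we may assume $\omega\le1$. By Lemma~\ref{lem:many} there is a spanning set $U\subseteq\Ucal$ of exactly $d+k+1$ pairwise non-parallel vectors. Lemma~\ref{lem:DM} provides $m$ and a form $P$ of degree $k+1$. Scale $P$ so that $\partial^\gamma P=1$ for some multi-index with $|\gamma|=k+1$. These choices do not depend on $Q$. Let $R$ be $QP-P$ minus its value at $0$, so that $\|R\|_{L^\infty(K)}\le C\,\Err(Q)$.

\emph{Step 1 (a differential equation for the defect).} For $Y\in\Ycal$, split $P=\sum_{u\in Y}P_{Y,u}$ by Lemma~\ref{lem:split}. Since $D_YP=0$,
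\[
D_YR=\sum_{u\in Y}D_{Y\setminus\{u\}}\bigl(\partial_uQP_{Y,u}\bigr)
\]
as distributions on the interior of $K$. By Proposition~\ref{prop:rigid}, each function in parentheses is bounded by $C\omega^\theta$. Lemma~\ref{lem:DM}(a) now gives
\begin{equation}\label{eq:pde}
\partial_i^mR=\sum_{|\beta|=m-1}\partial^\beta g_{i,\beta},
\qquad\|g_{i,\beta}\|_{L^\infty(K)}\le C\omega^\theta,\qquad i=1,\dots,d .
\end{equation}

\emph{Step 2 (test functions).} Choose $\psi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,m-1$. Then $\psi(y)-\frac12\psi(y/2)$ has vanishing moments of orders $0,\dots,m-1$, so it is the $m$th derivative of a function in $C_c^\infty(-2,2)$. Put $\Psi(x)=\prod_i\psi(x_i)$. Replacing one factor at a time, we obtain
\[
\Psi(x)-2^{-d}\Psi(x/2)=\sum_{i=1}^d\partial_i^mZ^i(x),\qquad Z^i\in C_c^\infty\bigl((-2,2)^d\bigr).
\]
Let $x_0$ be the centre of the cell. For any function $Z$ write $Z_t(x)=t^{-d}Z((x-x_0)/t)$. Then $\Psi_t-\Psi_{2t}=t^m\sum_i\partial_i^m(Z^i_t)$.

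\emph{Step 3 (from the cell to the cube).} For $0<t\le\frac12$ put $I(t)=\langle\partial^\gamma R,\Psi_t\rangle$. For $t\le\frac14$, equation \eqref{eq:pde} gives
\begin{equation}\label{eq:dyadic}
|I(t)-I(2t)|\le t^m\sum_{i,\beta}\|g_{i,\beta}\|_\infty\,\|\partial^{\beta+\gamma}Z^i_t\|_{L^1}\le C\omega^\theta t^{-k},
\end{equation}
because $|\beta+\gamma|=m+k$. On the cell $QP$ has degree at most $k$, so $\partial^\gamma R=-1$ there and $I(h)=-1$. Choose $j\ge0$ with $2^jh\in(\frac14,\frac12]$. Moving the derivatives onto $\Psi_{2^jh}$ gives $|I(2^jh)|\le C\,\Err(Q)$. Summing \eqref{eq:dyadic} over $t=h,2h,\dots,2^{j-1}h$, we conclude that $1\le C\,\Err(Q)+C\omega^\theta h^{-k}$.
\end{proof}

\begin{remark}
(i) The proof uses a single cell and assumes nothing about the rest of the mesh. It does use that the input domain is bounded, since the test functions are polynomials.
(ii) For polytopes the power $h^k$ is sharp. In Lemma~\ref{lem:moll}, on the triangulated grid, fix $\delta$ so small that the error is below $c_0/2$; the overshoot is then $O(h^k)$.
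\end{remark}

\subsection{Attainment by box splines}

Call a polytope $B$ \emph{rational} if some lattice contains a nonzero multiple of each vertex. Call it a \emph{bipyramid} if all but one of its $n$ vertex pairs lie in a hyperplane.

\begin{proposition}\label{prop:box}
Let $B$ be a rational polytope with $2n$ vertices that is not a bipyramid. For small $h$ there is a Lip-diminishing, affine-reproducing scheme $V_h$ of degree $n-d$, with stencil radius $Ch$ and $\Err(V_h)\le Ch^2$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the lattice, and let $U\subset\Lambda$ consist of one nonzero vector on each of the $n$ vertex lines. For a spanning $W\subseteq U$ let $M_W$ be the centred box spline. This is the density of $\sum_{u\in W}t_uu$, with independent $t_u$ uniform on $[-\frac12,\frac12]$, multiplied by the covolume of $\Lambda$. We use the following facts from \cite[Ch.~I]{BHR}.
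\begin{itemize}[nosep]
\item $M_W$ is even, nonnegative, compactly supported, and piecewise polynomial of total degree at most $|W|-d$.
\item $\sum_{z\in\Lambda}M_W(\cdot-z)=1$ almost everywhere.
\item If every $U\setminus\{u\}$ spans, as it does here, then $M_U$ is Lipschitz and
\[
\partial_uM_U=M_{U\setminus\{u\}}(\cdot+u/2)-M_{U\setminus\{u\}}(\cdot-u/2).
\]
\end{itemize}
Put $V_hf(x)=\sum_{z\in\Lambda}f(hz)M_U(x/h-z)$. Summation by parts gives, for $u\in U$,
\[
\partial_uV_hf(x)=\sum_{z\in\Lambda}\frac{f(hz+hu)-f(hz)}h\,M_{U\setminus\{u\}}\Bigl(\frac xh-z-\frac u2\Bigr).
\]
This is a convex combination of difference quotients, so $|\partial_uV_hf|\le\|u\|\Lip(f)$. Since $B$ is the convex hull of the vectors $\pm u/\|u\|$, the scheme is Lip-diminishing.

Constants are reproduced. For linear $f$ the same formula shows that $V_hf-f$ is constant, and $V_hf(0)=0$ because $M_U$ is even. So affine functions are reproduced. Subtracting from $f$ its tangent at $x$ and using $M_U\ge0$, we get $|V_hf(x)-f(x)|\le Ch^2\|\nabla^2f\|_\infty$.
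\end{proof}

\begin{corollary}[The threshold]\label{cor:threshold}
Let $e_k$ be the infimum of $\Err(Q)$ over all Lip-diminishing, affine-reproducing schemes of degree $k$, on all meshes.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $B$ is not a polytope, then $e_k>0$ for every $k$.
\item If $B$ is as in Proposition~\ref{prop:box}, then $e_k=0$ if and only if $k\ge n-d$.
\item For the maximum norm with $d\ge3$, weighted or not, $e_k=0$ if and only if $k\ge2^{d-1}-d$.
\end{enumerate}
The same statements hold for operators on $C^1(K)$.
\end{corollary}

\begin{proof}
Parts (a) and (b) combine Theorem~\ref{thm:degree} and Proposition~\ref{prop:box}. For (c), a box is rational and has $n=2^{d-1}$. Its linear symmetries permute the vertices transitively. If it were a bipyramid, each vertex pair would therefore lie outside the span of the others, forcing $2^{d-1}\le d$. This fails for $d\ge3$.

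The lower bounds apply to operators on $C^1(K)$ by restriction. For the converse, $V_h$ reads its input only on $\sigma K$, with $\sigma=1+Ch$. Hence
\[
f\ \longmapsto\ f(0)+\sigma V_h\bigl[f(\cdot/\sigma)-f(0)\bigr]
\]
is defined on $C^1(K)$. It is Lip-diminishing, reproduces affine functions, and has error $O(h)$.
\end{proof}

\section{Fractional saturation on tensor grids}

Without affine reproduction, any scheme of finite overshoot can be made Lip-diminishing by dividing it by $1+\omega$. This changes the error only by a term of order $\omega$:
\begin{equation}\label{eq:shrink}
\Err\bigl(Q/(1+\omega(Q))\bigr)\le\Err(Q)+C\omega(Q).
\end{equation}
By Lemma~\ref{lem:moll}, convergence is then always possible, and the question is its order. For a weighted $\ell^1$ norm $\sum_iw_i|x_i|$, multilinear interpolation has order two. It is Lip-diminishing because each of its partial derivatives is an average of difference quotients in the same direction. We show that every other norm does worse.

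\subsection{The lower bound}

\begin{theorem}[Saturation below order two]\label{thm:lower}
Suppose that $\|\cdot\|$ is not a weighted $\ell^1$ norm. For small $h$, every Lip-diminishing scheme with values in $\Scal_{k,h}$ satisfies
\[
\Err(Q)\ \ge\ c\,h^{2k/(k+2\theta)} .
\]
If $Q$ also reproduces affine functions, then $\Err(Q)\ge c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:many}, some $u\in\Ucal$ lies on no coordinate axis; say $u_1u_2\ne0$. Let $\lambda$ be a multiple of $u_2x_1-u_1x_2$ with $\|\lambda\|_*=1$, and choose $v$ with $\|v\|=\lambda(v)=1$. Put
\[
E=\max\{\Err(Q),h^2\},\qquad\delta=N\sqrt E,\qquad f=\delta\sin(\lambda/\delta),\qquad s=Qf .
\]
Here $N\ge1$ is a large constant, and $c,C$ will not depend on it. We assume for now that $E\le E_0$, where $E_0$ is chosen after $N$ so that $\delta$ is small. Note that $h/\delta\le1/N$.

For fixed polynomials $P,\varphi$ and a fixed vector $w$,
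\begin{equation}\label{eq:weak}
\Bigl|\int_K\varphi\,\partial_w(QP-P)\Bigr|\le C_{P,\varphi,w}\,E .
\end{equation}
To see this, subtract a constant from $QP-P$ and apply the divergence theorem.

\emph{Step 1 ($s$ is nearly constant along $u$).} Here $\Delta_u=-\partial_u(Qa-a)$, so $\int_K\Delta_u\le CE$ by \eqref{eq:weak}. Since $\partial_uf=0$, Proposition~\ref{prop:rigid} and Jensen's inequality give
\begin{equation}\label{eq:step1}
\|\partial_us\|_{L^1(K)}\le CE^\theta .
\end{equation}
If $Q$ reproduces affine functions, the left-hand side is zero.

\emph{Step 2 ($s$ follows the oscillation of $f$).} Let $J=\lambda(2K)$, and let $x$ be interior to a cell. As $Q$ is Lip-diminishing, $g'\mapsto\partial_vQ(g\circ\lambda)(x)$ is a well-defined functional on $C(J)$ of norm at most $1$. Let $\mu_x$ be the signed measure representing it. This is the representation of \cite[\S6]{Tankman}, except that the mass of $\mu_x$ may now be less than $1$. With $R_j=(Q\lambda^j-\lambda^j)/j$ we have
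\begin{align*}
\alpha(x)&:=1-\mu_x(J)=-\partial_vR_1,\\
m_2(x)&:=\int_J(y-\lambda(x))^2\,d\mu_x(y)=\partial_vR_3-2\lambda\,\partial_vR_2+\lambda^2\partial_vR_1 .
\end{align*}
By \eqref{eq:weak}, both functions have integral at most $CE$ over $K$. The positive measure $|\mu_x|-\mu_x$ has mass at most $\alpha(x)$, so
\[
\int_J(y-\lambda(x))^2\,d|\mu_x|(y)\le m_2(x)+|J|^2\alpha(x).
\]
The function $\cos(y/\delta)$ is $\delta^{-1}$-Lipschitz, so by the Cauchy--Schwarz inequality
\[
|\partial_v(s-f)(x)|=\Bigl|\int_J\cos\frac y\delta\,d\mu_x(y)-\cos\frac{\lambda(x)}\delta\Bigr|
\le\alpha(x)+\frac{\bigl(m_2(x)+|J|^2\alpha(x)\bigr)^{1/2}}\delta .
\]
Integrating, and using $E\le N^{-2}$,
\begin{equation}\label{eq:step2}
\|\partial_v(s-f)\|_{L^1(K)}\le CE+C\sqrt E/\delta\le C/N .
\end{equation}

\emph{Step 3 (the knots).} Let $\mathsf D$ be the forward difference of order $k+1$ in the variable $x_1$, with step $\tau=h/(2k+2)$. Then $\mathsf Ds(x)=0$ whenever $x_1$ lies in the left half of a grid interval. Every segment $x+[0,h/|u_1|]\,u$ contains such a point. Integrating $\partial_u\mathsf Ds=\mathsf D\partial_us$ along these segments gives, for small $h$,
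\begin{equation}\label{eq:step3}
\|\mathsf Ds\|_{L^1(K/2)}\le\frac{2^{k+1}h}{|u_1|}\,\|\partial_us\|_{L^1(K)} .
\end{equation}

\emph{Step 4 (comparison).} We have $\mathsf D\partial_vf=A\cos(\lambda/\delta+\phi)$ for some phase $\phi$. Since $\partial_1\lambda\ne0$ and $h/\delta$ is small,
\[
A=\Bigl|2\sin\frac{\tau\,\partial_1\lambda}{2\delta}\Bigr|^{k+1}\ge c\,(h/\delta)^{k+1}.
\]
Fix a smooth probability density $\chi$ supported in $K/2$, and put $\zeta=\chi\cos(\lambda/\delta+\phi)$. For small $\delta$ we have $\int\zeta\,\mathsf D\partial_vf\ge A/4$, whatever the phase.

Now write $f=s-(s-f)$ in this integral. In the first term move $\partial_v$ onto $\zeta$, and in the second move $\mathsf D$ onto $\zeta$. As $\|\nabla^j\zeta\|_\infty\le C\delta^{-j}$ for $j\le k+1$, estimates \eqref{eq:step3} and \eqref{eq:step2} give
\[
c\Bigl(\frac h\delta\Bigr)^{k+1}\le C\,\frac h\delta\,\|\partial_us\|_{L^1(K)}+\frac CN\Bigl(\frac h\delta\Bigr)^{k+1}.
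\]
Fix $N$ so that the last term is absorbed on the left. Then $(h/\delta)^k\le C\|\partial_us\|_{L^1(K)}$. This is impossible for an affine-reproducing scheme. In general, \eqref{eq:step1} turns it into $E^{\theta+k/2}\ge ch^k$.

We have shown that either $E>E_0$ or $E\ge ch^{2k/(k+2\theta)}$, and that the first alternative holds under affine reproduction. For small $h$ both bounds exceed $h^2$, so $E=\Err(Q)$.
\end{proof}

\subsection{Matching schemes}

\begin{theorem}[The orders are attained]\label{thm:upper}
If $B$ is a polytope, or if the norm is $\ell^p$ with $1<p<\infty$, then for $h\le1$ there is a Lip-diminishing scheme with values in $\Scal_{k,h}$ and $\Err(Q)\le Ch^{2k/(k+2\theta)}$.
\end{theorem}

\begin{proof}[Proof for polytopes]
Lemma~\ref{lem:moll} and \eqref{eq:shrink} give the error $C(\delta^2+(h/\delta)^k)$. Take $\delta=h^{k/(k+2)}$.
\end{proof}

\begin{proof}[Proof for $\ell^p$]
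We use a mollifier that dominates its own derivatives, so that the overshoot is squared. Let $\rho(y)=1/(\pi\cosh y)$ on $\R$. It satisfies
\begin{equation}\label{eq:sech}
|\rho^{(j)}(y')|\le C_j\,\rho(y)\qquad\text{for }|y-y'|\le1 .
\end{equation}
Let $h\le\delta\le1$, $\rho_\delta=\delta^{-1}\rho(\cdot/\delta)$ and $\varepsilon=(h/\delta)^k$, and let $H$ be a primitive of $\rho_\delta$.

\emph{Step 1 (one variable).} Let $\Pi^1_h$ be the univariate interpolation operator on $[-1,1]$. For Lipschitz $g:\R\to\R$ put $Sg=\Pi^1_h(\rho_\delta*g)$. For $t$ interior to a cell,
\begin{align*}
Sg(t)&=\int g(y)\,\kappa_t(y)\,dy,&\kappa_t(y)&=\Pi^1_h[\rho_\delta(\cdot-y)](t),\\
(Sg)'(t)&=\int g'(y)\,\tilde\kappa_t(y)\,dy,&\tilde\kappa_t(y)&=\bigl(\Pi^1_h[H(\cdot-y)]\bigr)'(t).
\end{align*}
For the second line, note that $(Sg)'(t)$ is a linear combination of differences between nodal values of $\rho_\delta*g$, and the difference between nodes $t',t''$ equals $\int g'(y)\,[H(t'-y)-H(t''-y)]\,dy$. Taking $g=1$ and $g(y)=y$ shows that both kernels have integral $1$. The interpolation error estimates on the cell, together with \eqref{eq:sech}, give
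\[
|\kappa_t(y)-\rho_\delta(t-y)|+|\tilde\kappa_t(y)-\rho_\delta(t-y)|\le C\varepsilon\,\rho_\delta(t-y).
\]

\emph{Step 2 (the overshoot).} Extend $f$ from $2K$ to $\bar f$ on $\R^d$ by clipping each coordinate to $[-2,2]$. This extension is linear and does not increase the $\ell^p$ Lipschitz constant. Put $Q_0f=S^{\otimes d}\bar f$. Fix $x$ interior to a cell, and let $\nu$ be the probability measure with density $\prod_j\rho_\delta(x_j-y_j)$. The kernel that maps $\partial_i\bar f$ to $\partial_iQ_0f(x)$ is $\tilde\kappa_{x_i}(y_i)\prod_{j\ne i}\kappa_{x_j}(y_j)$. By Step 1,
\[
\partial_iQ_0f(x)=\int\partial_i\bar f\,(1+z_i)\,d\nu,
\qquad|z_i|\le C\varepsilon,\qquad\int z_i\,d\nu=0 .
\]
For bounded $z$ we have $|1+z|^p\le1+pz+Cz^2$, so $\int|1+z_i|^p\,d\nu\le1+C\varepsilon^2$. If $\|w\|_p=1$, the inequalities of H\"older and Jensen yield
\[
|\partial_wQ_0f(x)|\le\Lip(f)\int\Bigl(\sum_i|w_i|^p|1+z_i|^p\Bigr)^{1/p}d\nu\le(1+C\varepsilon^2)\Lip(f).
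\]
Thus $\omega(Q_0)\le C(h/\delta)^{2k}$.

\emph{Step 3 (the error).} For $f$ in the class defining $\Err$, and all $x\in K$ and $y\in\R^d$,
\[
|\bar f(x+y)-f(x)-\nabla f(x)\cdot y|\le C\|y\|^2 .
\]
This follows from Taylor's theorem if $y\in K$, and from the Lipschitz bound otherwise. Hence the mollified $\bar f$ is within $C\delta^2$ of $f$ on $K$. The boundedness of $\Pi_h$ and \eqref{eq:interp} then give $\Err(Q_0)\le C\delta^2$. Apply \eqref{eq:shrink} with $\delta=h^{k/(k+1)}$.
\end{proof}

\section{Consequences: stability across depth}

In \cite[\S8]{Tankman}, a grid with $G\gtrsim L^{1/k}$ intervals is shown to be sufficient for the stability of a high-order discretisation of $L$ layers, while Lip-diminishing edge operators need no such condition. For non-additive blocks below the threshold degree, the condition is necessary for every accurate affine-reproducing scheme, whatever its order. Schemes act on vector-valued maps componentwise.

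\begin{corollary}[A necessary grid condition]\label{cor:depth}
Let $B$ be a polytope with $2n$ vertices and let $k<n-d$. Let $Q$ be an affine-reproducing scheme with a $k$-cell of radius $h$ and $\Err(Q)\le c_0/2$. Then there is a polynomial map $\Phi:2K\to\R^d$, of degree at most $k+1$ and with $\Lip(\Phi)=1$, such that $\widehat\Phi=Q\Phi$ has an interior fixed point near which
\[
\Lip\bigl(\widehat\Phi^{\circ L}\bigr)\ \ge\ \bigl(1+\tfrac14c_0h^k\bigr)^L\qquad\text{for every }L .
\]
In particular, a guarantee $\Lip(\widehat\Phi^{\circ L})\le e^\eta$ forces $h\le C(\eta/L)^{1/k}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:degree} gives $\omega_{k+1}(Q)\ge c_0h^k/2$. So there are $f\in\Pcal_{k+1}$ with $\Lip(f)=1$, a unit vector $w$, and an interior point $x_*$ of differentiability of $Qf$, such that $\partial_wQf(x_*)\ge1+c_0h^k/4$. Put
\[
\Phi(x)=x_*+\bigl(f(x)-Qf(x_*)\bigr)w .
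\]
Then $\widehat\Phi(x_*)=x_*$, and $w$ is an eigenvector of $D\widehat\Phi(x_*)$ with eigenvalue $\partial_wQf(x_*)$. The chain rule finishes the proof.
\end{proof}

For a local scheme, refining the grid does not help at all.

\begin{corollary}[Local schemes]\label{cor:local}
Under the hypotheses of Theorem~\ref{thm:degree}, suppose that $Q$ has stencil radius $r$, where $h\le r\le c$. Then
\[
\omega(Q)^\theta\ \ge\ c\,(h/r)^k .
\]
\end{corollary}

\begin{proof}
Assume $\omega(Q)\le1$. Let $x_0$ be the centre of the cell, and let $t=Nr\le\frac12$, with a constant $N\ge4$ to be chosen. A $C^1$ function on $x_0+2tK$ agrees on $x_0+\frac32tK$ with functions in $C^1(2K)$ whose Lipschitz constant exceeds its own by arbitrarily little. To obtain them, take a McShane extension and join it to a fine mollification of itself by a fixed cutoff.

Since $r\le t/2$, the scheme therefore induces a map $C^1(x_0+2tK)\to\Lip(x_0+tK)$. After rescaling, this is an affine-reproducing scheme $Q'$ with $\omega(Q')\le\omega(Q)$, stencil radius $1/N$, and a $k$-cell of radius $h/t$.

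Let $\Lip(f)\le1$ and $x\in K$. Multiply $f-f(x)$ by a cutoff equal to $1$ on $x+K/N$ and supported in $x+2K/N$, obtaining $g$ with $\Lip(g)\le C$. Then $Q'f(x)-f(x)=Q'g(x)$, and $Q'g$ vanishes at a point of $K$ at sup-distance $4/N$ from $x$. Hence $\Err(Q')\le C/N$. Choose $N$ so that this is at most $c_0/2$, and apply Theorem~\ref{thm:degree} to $Q'$.
\end{proof}

For polytopes this bound is sharp, by Lemma~\ref{lem:moll}. When $r=O(h)$, as for the usual quasi-interpolants, the overshoot is at least a constant. The construction in Corollary~\ref{cor:depth} then gives a nonexpansive $C^1$ block whose discretised iterates have Lipschitz constant at least $(1+c)^L$, however fine the grid.

\section{Open problems}

\begin{problem}[Irrational polytopes]
Theorem~\ref{thm:degree} holds for every polytope, but Proposition~\ref{prop:box} needs a lattice. Is degree $n-d$ sufficient for all polytopes other than bipyramids? If so, can the stencil radius be comparable to the cell size?
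\end{problem}

\begin{problem}[Boundary effects]
What are the optimal orders for operators that read $f$ only on $K$? The lower bounds of Theorem~\ref{thm:lower} apply to them, but the schemes of Theorem~\ref{thm:upper} use values outside $K$.
\end{problem}

\begin{problem}[Other meshes]
For the Euclidean norm, can a Lip-diminishing scheme of degree $k$ beat the order $2k/(k+1)$ on some sequence of quasi-uniform meshes? Step 3 in the proof of Theorem~\ref{thm:lower} is the only place where the geometry of the grid is used.
\end{problem}

\end{document}
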